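\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\begin{document}

\title{On a square-root law for distributed admission control when the conflict graph excludes an induced forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The links of a wireless network must decide, from nearby demands alone, whether all their bandwidth demands can be met. This is known to cost only a bounded factor when the conflict graph has no large induced star. We study what happens when an arbitrary graph $H$ is forbidden as an induced subgraph. For every forest $H$ we prove that the fractional chromatic number of an $H$-free graph is at most a constant times the square of the largest fractional chromatic number of a ball of radius $d$. The constant and $d$ depend only on $H$, and not on the size or the clique number of the graph. A weighted form of this inequality gives a local admission test. If every nonzero demand is at least a fraction $q$ of the channel, the test is within a factor $O(q^{-1/2})$ of optimal. Both exponents are best possible, at every fixed radius, for all forests containing a certain tree of radius three. If $H$ has a cycle and $q\le 1/2$, the best factor is exactly $1/(2q)$. If $H$ is a multibroom, for instance a subdivided star or a tree of radius two, the factor is at most $11|V(H)|$ for arbitrary demands. Local computation is unrestricted throughout.
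\end{abstract}

\section{Introduction}

A wireless link that asks for a guaranteed bit rate is asking for a share of airtime during which none of its interferers transmits. Admission control must decide whether all such requests can be honored together. In a large network each link takes its part of this decision from what it can see nearby, and so it has to be cautious. The basic question is how much capacity this caution must cost, and which features of the interference pattern determine the cost.

Ganesan \cite{Gan09} answered this question for several particular tests. For the row constraints, the loss equals the number of leaves in a largest induced star of the conflict graph. Forbidding an induced star therefore makes local admission control efficient. Here we forbid an arbitrary induced subgraph and allow an arbitrary local test. It turns out that forests are exactly the graphs whose exclusion helps, and that every forest guarantees the same square-root law.

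After fixing the model, we prove two structure theorems for graphs with a forbidden induced forest, in Sections~\ref{sec:labels} and~\ref{sec:clusters}. Section~\ref{sec:sqrt} derives the new sufficient condition from them. Section~\ref{sec:brooms} obtains a constant factor for multibrooms. Section~\ref{sec:examples} contains the examples that give the lower bounds.

\subsection{Model and problem formulation}

The vertices of the \emph{conflict graph} $G=(V,E)$ are the links, and adjacent links cannot be active together. A demand vector $\tau:V\to\mathbb R_{\ge0}$ lists the airtime wanted by each link. A \emph{schedule} for $\tau$ assigns nonnegative durations to the independent sets of $G$ so that the sets containing each link $v$ receive at least $\tau(v)$ in total. The least total duration of a schedule is $T^*(\tau)$, and $\tau$ is \emph{feasible} if $T^*(\tau)\le1$. The fractional chromatic number is $\chi_f(G)=T^*(\mathbf 1)$.

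Let $B_d(v)$ be the set of vertices at distance at most $d$ from $v$. Let $\tau|_A$ agree with $\tau$ on $A$ and vanish elsewhere. Put
$$T_d^*(\tau):=\max_{v\in V}T^*(\tau|_{B_d(v)}),\qquad \chi_f^{(d)}(G):=T_d^*(\mathbf 1).$$

In a \emph{distance-$d$ algorithm}, each link $v$ accepts or rejects as a function of $G$ and $\tau|_{B_d(v)}$. The vector $\tau$ is \emph{admitted} if all links accept, and every admitted vector must be feasible. We place no limit on computation. Our lower bounds let every link know all of $G$, while our algorithms use only the subgraph induced by $B_d(v)$.

For $0<q\le1$, a \emph{$q$-demand} is a demand vector whose nonzero entries are all at least $q$. For example, $q=1/N$ if bandwidth is requested in units of $1/N$ of the channel. An algorithm has \emph{factor $\beta\ge1$} on $q$-demands if it admits every $q$-demand with $T^*(\tau)\le1/\beta$.

A graph is \emph{$H$-free} if it has no induced copy of $H$. Let $\beta_d(H,q)$ be the infimum of the $\beta$ for which every $H$-free graph has a distance-$d$ algorithm with factor $\beta$ on $q$-demands.

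\medskip\noindent\textbf{Notation.}
Graphs are finite and simple. We write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. The unions of these sets over $v\in A$ are $\Gamma(A)$ and $\Gamma[A]$. The diameter of a vertex set is measured in $G$. Products and square roots of vectors are taken entrywise.

For $w:V\to\mathbb R_{\ge0}$, let $w(A)=\sum_{v\in A}w(v)$. Let $\alpha_w(A)$ be the largest weight of an independent subset of $A$, and let $\alpha(A)$ be the largest size of one. By linear programming duality, $T^*(\tau|_A)\le T$ if and only if
\begin{equation}\label{eq:dual}
\sum_{v\in A}\tau(v)w(v)\le T\,\alpha_w(A)\quad\text{for all }w\ge0.
\end{equation}

\subsection{Prior work and our contributions}

The row constraints $\tau(\Gamma[v])\le1$ were shown to be sufficient in \cite{HR05,GMW07}. Their exact factor is the induced star number $\sigma(G)=\max_v\alpha(\Gamma(v))$ \cite{Gan09}. Under primary interference the conflict graph is a line graph. For that model Ganesan \cite{Gan20} obtained the factor $(2d+3)/(2d+2)$, with $d$ measured in the network graph. Under other standard models, such as 2-hop interference, $\sigma$ is unbounded \cite{Gan2hop}.

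Forbidden forests have a long history in graph coloring. The Gy\'arf\'as--Sumner conjecture \cite{Gya75,Sum81} asserts that, for every forest $H$, the $H$-free graphs of bounded clique number have bounded chromatic number. Comparing a graph with its balls is a standard step in this area \cite{SS20}, and Scott \cite{Sco97} used it for graphs that exclude all subdivisions of a tree. For a general forest and bounded clique number, Nguyen, Scott and Seymour \cite{NSS24} bounded the chromatic number of $n$-vertex $H$-free graphs by $n^{o(1)}$. Bierbaumer and Buci\'c \cite{BB26} improved this to a power of $\log n$ whose exponent depends on the clique number. For multibrooms, \cite{NSS24} bounds $\chi_f$ by a function of the clique number.

Admission control calls for a different kind of bound, because many small demands may form a large clique. Our main result, Theorem~\ref{thm:main}, is a weighted inequality. Its unweighted case says that for every forest $H$ there are $C$ and $d$ such that every $H$-free graph satisfies
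\begin{equation}\label{eq:square}
\chi_f(G)\le C\,\chi_f^{(1)}(G)\,\chi_f^{(d)}(G)\le C\,\chi_f^{(d)}(G)^2 .
\end{equation}
To our knowledge, no polynomial bound of this kind was known for general forests. The exponent is $2$ however large $H$ is, and it cannot be lowered once $H$ contains the tree $H_0$ defined below. The inequality does not bound the balls in terms of the clique number, so it does not prove the Gy\'arf\'as--Sumner conjecture.

Let $H_0$ be the 36-vertex tree whose root has five children, each of which has three children, each of which has one child. Our results on admission control are as follows.
\begin{itemize}
\item If $H$ has a cycle, then $\beta_d(H,q)=1/(2q)$ for all $d\ge1$ and $q\le1/2$ (Proposition~\ref{prop:cycle}).
\item If $H$ is a forest, then $\beta_d(H,q)\le\sqrt{C/q}$ for some $C$ and $d$ depending only on $H$ (Corollary~\ref{cor:sqrt}).
\item If $H$ contains an induced $H_0$, then $\beta_d(H,q)\ge1/(4\sqrt q)$ for every $d$ (Corollary~\ref{cor:lower}).
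\item If $H$ is a multibroom on $t$ vertices, then $\beta_t(H,q)\le11t$ for every $q$ (Theorem~\ref{thm:broom}).
\end{itemize}
Thus the optimal factor is $\Theta(q^{-1/2})$ for every forest containing $H_0$ and every sufficiently large fixed radius. A constant factor is possible for all trees of radius two, but not for all trees of radius three.

\section{Covering the conflicts by local labels}
\label{sec:labels}

Under primary interference each link has two endpoints, and conflicting links share an endpoint. We first show that every forbidden forest forces a coarse version of this property.

\begin{Definition}
Let $c\ge1$ be an integer. A \emph{$c$-labeling} assigns to each vertex $v$ a set $\lambda(v)$ with $v\in\lambda(v)\subseteq B_c(v)$ and $|\lambda(v)|\le c$. It \emph{covers} the edge $uv$ if $\lambda(u)\cap\lambda(v)\ne\emptyset$. We write $\lambda(A)=\bigcup_{v\in A}\lambda(v)$.
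\end{Definition}

\begin{Theorem}\label{thm:labels}
For every forest $H$ there is a $c$ such that every $H$-free graph has a $c$-labeling that covers all its edges.
\end{Theorem}

The proof grows many rooted trees at once, from the leaves upward. An idea of this kind is used, for a different purpose, in \cite{CSSS20}.

\begin{proof}
Call $Z\subseteq V$ \emph{$c$-tame} if some $c$-labeling covers all edges with an end in $Z$. Subsets of $c$-tame sets are $c$-tame. The union of a $c$-tame set and a $c'$-tame set is $(c+c')$-tame.

Let $F_h$ be the complete $K$-ary rooted tree of height $h$. Fix $K$ and $h_0$ so that $H$ is an induced subgraph of $F_{h_0}$. For $0\le j\le K$, let $F_{h,j}$ be the rooted tree whose root has $j$ children, each the root of a copy of $F_h$. Thus $F_{h,0}$ is a single vertex and $F_{h,K}=F_{h+1}$.

A vertex $x$ \emph{carries} a rooted tree \emph{on $Z$} if $G$ has an induced copy of that tree with root $x$ and all other vertices in $Z$. Let $X_{h,j}(Z)$ be the set of vertices that carry both $F_h$ and $F_{h,j}$ on $Z$.

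\smallskip\noindent\emph{Claim.} Let $0\le h\le h_0$ and $0\le j\le K$. If $Z$ is $c$-tame, then $X_{h,j}(Z)$ is $c'$-tame, where $c'$ depends only on $c,h,j$ and $H$.
\smallskip

The theorem is the case $X_{0,0}(\emptyset)=V$. We prove the claim by downward induction on $(h,j)$ in lexicographic order. Below, ``tame'' means tame with a constant depending only on $c,h,j$ and $H$. If $h=h_0$, the set is empty. If $h<h_0$ and $j=K$, it is contained in $X_{h+1,0}(Z)$. So assume $h<h_0$ and $j<K$, and put $X=X_{h,j}(Z)$.

For $x\in X$, fix the vertex sets $A_x$ and $A'_x$ of copies of $F_h$ and $F_{h,j}$ carried by $x$ on $Z$. Put $D_x=A_x\cup A'_x$, and put $D_v=\{v\}$ for $v\notin X$. Let $\lambda_0$ witness that $Z$ is $c$-tame, and define $\lambda(v)=\lambda_0(D_v)$. This is again a labeling with a bounded constant. Call $u$ and $v$ \emph{apart} if $\lambda(u)\cap\lambda(v)=\emptyset$. Then:
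\begin{itemize}
\item[($*$)] If $u$ and $v$ are apart, then $D_u\cap D_v=\emptyset$, and the only possible edge between $D_u$ and $D_v$ is $uv$.
\end{itemize}
Indeed, $D_u\subseteq\lambda(u)$ and $D_v\subseteq\lambda(v)$. Any other edge between these sets has an end in $Z$, and so would be covered by $\lambda_0$.

A \emph{$k$-claw at $y$ in $S$} is a set of $k$ neighbors of $y$ in $S$ that are apart from $y$ and from one another. Choose $S\subseteq X$ maximal subject to two conditions:
\begin{itemize}
\item[(i)] no two adjacent vertices of $S$ are apart;
\item[(ii)] no vertex of $G$ has a $(K+1)$-claw in $S$.
\end{itemize}

The set $S$ is tame. To see this, take for each $y\in V$ a maximal claw at $y$ in $S$, possibly empty, and add the labels of its at most $K$ members to $\lambda(y)$. By maximality, the enlarged set meets $\lambda(x)$ for every neighbor $x\in S$ of $y$.

Let $Y$ be the set of vertices that have a $K$-claw in $S$. Suppose $x_1,\dots,x_K$ is such a claw at $y$. By (i) and ($*$), the set $\{y\}\cup A_{x_1}\cup\dots\cup A_{x_K}$ induces $F_{h+1}$ with root $y$. Hence $Y\subseteq X_{h+1,0}(Z\cup S)$, and $Y$ is tame by induction. So $Z'=Z\cup S\cup Y$ is tame.

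Now let $x\in X\setminus S$. We show that $x$ carries $F_{h,j+1}$ on $Z'$. If $S\cup\{x\}$ violates (i), then $x$ is adjacent to and apart from some $x'\in S$. By ($*$), the set $A'_x\cup A_{x'}$ induces the required tree.

Otherwise $S\cup\{x\}$ satisfies (i) and violates (ii). Then some vertex $y$ has a claw $x,x_1,\dots,x_K$ with all $x_i\in S$, and so $y\in Y$. By (i) and ($*$), the set
$$A'_x\cup\{y\}\cup A_{x_1}\cup\dots\cup A_{x_K}$$
induces copies of $F_{h,j}$ and $F_{h+1}$ whose roots are joined by the edge $xy$, and no further edges. Deleting the last level of the second copy leaves the required tree.

Therefore $X\setminus S\subseteq X_{h,j+1}(Z')$, which is tame by induction. Since $S$ is tame, so is $X$.
\end{proof}

\section{Clusters and the induced star number}
\label{sec:clusters}

The labels place each link in up to $c$ local groups. Scheduling the groups independently would give a bound like (\ref{eq:square}) with exponent $c$. To reach exponent $2$ we need each link to lie in a single group.

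\begin{Definition}
Let $P$ be a partition of a set $W\subseteq V$. Its classes are called \emph{clusters}, and $P(v)$ is the cluster containing $v$. For $U\subseteq W$, a \emph{$P$-star of size $k$ at $v$ in $U$} is an independent set of $k$ neighbors of $v$ that lie in $U$ and in $k$ different clusters.
\end{Definition}

The next theorem says that, after a bounded splitting, the induced star number is bounded if one counts clusters instead of links.

\begin{Theorem}\label{thm:clusters}
For every forest $H$ there are $a,b,d\ge1$ such that the vertex set of every $H$-free graph can be split into at most $a$ parts with the following property. Each part $U$ has a partition $P$ into clusters of diameter at most $d$ such that no vertex of $U$ has a $P$-star of size $b$ in $U$.
\end{Theorem}

We use the sunflower lemma of Erd\H os and Rado \cite{ER60}: among more than $m!\,n^m$ distinct sets of size at most $m$, there are $n$ whose pairwise intersections all equal one set, called the \emph{core}.

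\begin{Lemma}\label{lem:split}
For all positive integers $c,t,K$ there is a $b$ such that the following holds. Suppose that a $c$-labeling covers all edges of $G$, and let $P$ be a partition of $W\subseteq V$. Then $W$ can be split into sets $W_1,\dots,W_c,U$, possibly empty, with these properties.
\begin{itemize}
\item[(a)] No vertex of $U$ has a $P$-star of size $b$ in $U$.
\item[(b)] Each $W_m$ has a partition $P_m$ into clusters of diameter at most $2c+2$. Each $y\in W_m$ has a list $L(y)$ of at most $b$ clusters of $P_m$, including $P_m(y)$.
\item[(c)] Let $\Lambda\subseteq Y\subseteq W_m$ and $|Y|\le t$. Suppose that $P_m(u)\notin L(y)$ for all $u\in\Lambda$ and $y\in Y\setminus\{u\}$. Then each $u\in\Lambda$ has a $P$-star $S_u$ of size $K$ in $W\setminus Y$ such that $u$ is the only neighbor in $Y\cup\bigcup_{u'\in\Lambda}S_{u'}$ of each vertex of $S_u$.
\end{itemize}
\end{Lemma}

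\begin{proof}
Let $\lambda$ be the labeling. Put $p=t+tK$, $k_0=1$ and $N_0=c+1$. For $1\le m\le c$, put
\begin{align*}
k_m&=K+pk_{m-1},\\
M_m&=N_{m-1}(m+ck_{m-1})+1,\\
N_m&=pM_m+1.
\end{align*}
The \emph{kernel} of a sequence of vertex sets $S_1,\dots,S_N$ is the set of labels that belong to $\lambda(S_i)$ for at least two indices $i$. An \emph{$m$-fan at $v$ in $A$} is a sequence of $N_m$ $P$-stars of size $k_m$ at $v$ in $A$ whose kernel has at most $m$ labels.

Every star at $v$ shares a label with $v$, and $N_m>c$. Hence the kernel of a fan is never empty, and there are no $0$-fans. The kernel of a fan at $v$ lies in $B_{c+1}(v)$.

Put $U_1=W$. For $m=1,\dots,c$, let $W_m$ consist of the vertices of $U_m$ that have an $m$-fan in $U_m$, and put $U_{m+1}=U_m\setminus W_m$. Let $U=U_{c+1}$. For $1\le m\le c+1$ we then have:
\begin{itemize}
\item[($\dagger$)] No vertex of $U_m$ has an $(m-1)$-fan in $U_m$.
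\end{itemize}

\emph{Proof of (a).} Take $b>c\cdot c!\,(N_ck_c)^c$, and suppose that $v\in U$ has a $P$-star of size $b$ in $U$. Since $x\in\lambda(x)$, at most $c$ vertices have the same label set. By the sunflower lemma, the star contains $N_ck_c$ vertices whose label sets pairwise meet in a common core. Dividing them into $N_c$ groups of size $k_c$ gives a $c$-fan, contrary to ($\dagger$).

\emph{Proof of (b).} Fix $m$, and fix an $m$-fan in $U_m$ at each vertex of $W_m$. Let $P_m$ group together the vertices whose fans have the same kernel. Such vertices are all within distance $c+1$ of a common label, so each cluster has diameter at most $2c+2$.

Say that $y\in U_m$ \emph{blocks} $u\in W_m$ if $y$ has at least $k_{m-1}$ neighbors in each of at least $M_m$ stars of the fan of $u$. Put $n=N_{m-1}$. We claim that the vertices blocked by one $y$ lie in at most $m!\,n^m$ clusters of $P_m$.

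Suppose not. Then $y$ blocks vertices $u_1,\dots,u_n$ whose kernels $Z_1,\dots,Z_n$ are distinct and pairwise meet in a core $Z$. Since $n\ge2$, we have $|Z|\le m-1$. For $i=1,\dots,n$ in turn, choose a set $S_i$ of $k_{m-1}$ neighbors of $y$ inside one star of the fan of $u_i$, so that $\lambda(S_i)\setminus Z_i$ avoids
$$Z_1\cup\dots\cup Z_n\cup\lambda(S_1)\cup\dots\cup\lambda(S_{i-1}).$$
This is possible because the displayed set has fewer than $M_m$ labels, and each label outside $Z_i$ occurs in at most one star of that fan.

Consider a label in $\lambda(S_i)\cap\lambda(S_j)$, where $i<j$. It lies in $Z_j$ by the choice of $S_j$, and then in $Z_i$ by the choice of $S_i$. So it lies in $Z$. Thus $S_1,\dots,S_n$ is an $(m-1)$-fan at $y$ in $U_m$, contrary to ($\dagger$). This proves the claim.

For $y\in W_m$, let $L(y)$ consist of $P_m(y)$ and every cluster containing a vertex that is blocked by $y$ or by a vertex in the fan of $y$. Then $|L(y)|\le1+(1+N_mk_m)\,m!\,n^m$. We take $b$ at least this large for every $m$.

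\emph{Proof of (c).} We choose the sets $S_u$ one at a time, each inside the fan of $u$. When $u$ is treated, let $Y'$ be the union of $Y\setminus\{u\}$ and the stars already chosen. Then $|Y'|\le p$. By the hypothesis on the lists, no vertex of $Y'$ blocks $u$. Since $N_m>pM_m$, some star in the fan of $u$ contains fewer than $k_{m-1}$ neighbors of each vertex of $Y'$. At least $k_m-pk_{m-1}=K$ of its vertices lie outside $\Gamma[Y']$. Let $S_u$ consist of $K$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clusters}]
Take $c$ from Theorem~\ref{thm:labels}. Let $R$ be a rooted tree, with $t$ vertices and height $h\ge1$, that contains an induced copy of $H$. Put $b_0=1$. For $0\le i<h$, put $K_i=t^2b_i+1$, and let $b_{i+1}$ be the constant given by Lemma~\ref{lem:split} for $c,t,K_i$.

We define sets of generations $0,\dots,h$. Each set of generation $i$ comes with a partition and with lists of at most $b_i$ clusters. The only set of generation $0$ is $V$. It is partitioned into singletons, and each vertex lists only its own cluster. To each set of generation $i<h$ we apply Lemma~\ref{lem:split} with $K=K_i$. The resulting set $U$ becomes one of the parts in the theorem, with the partition that it inherits. The sets $W_1,\dots,W_c$, with their new partitions and lists, belong to generation $i+1$.

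It suffices to show that all sets of generation $h$ are empty. The theorem then holds with $a=\sum_{i<h}c^i$, $b=\max_i b_i$ and $d=2c+2$.

Suppose that a set $W^h$ of generation $h$ is nonempty. Let $W^h\subseteq\dots\subseteq W^0=V$ be its chain of ancestors, with partitions $P^i$ and lists $L^i$. For $j=0,\dots,h$ we construct, inside $W^{h-j}$, an induced copy $Y$ of the subtree of $R$ formed by the vertices of depth at most $j$. We also require that
\begin{equation}\label{eq:inv}
P^{h-j}(u)\notin L^{h-j}(y)
\end{equation}
whenever $u\in Y$ has depth $j$ and $y\in Y\setminus\{u\}$. For $j=0$, any vertex of $W^h$ will do.

Given $Y$ for some $j<h$, put $i=h-j-1$. Lemma~\ref{lem:split}(c) supplies a $P^i$-star $S_u$ of size $K_i$ in $W^i$ at each vertex $u$ of depth $j$. Map each vertex of $R$ of depth $j+1$, independently, to a uniformly random member of the star at its parent.

Let $x$ be the image of a vertex of depth $j+1$, and let $y$ be the image of any other vertex of depth at most $j+1$. Both lie in $W^i$. Given $y$, the cluster $P^i(x)$ is uniform among $K_i$ clusters. So it belongs to $L^i(y)$ with probability at most $b_i/K_i$. Since $t^2b_i<K_i$, some choice avoids all these events, and this gives (\ref{eq:inv}) for $j+1$. The new images are distinct because $P^i(y)\in L^i(y)$. The enlarged copy is induced by Lemma~\ref{lem:split}(c).

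For $j=h$ we obtain an induced copy of $R$, a contradiction.
\end{proof}

\section{Square-root constraints}
\label{sec:sqrt}

We now turn the clusters into a schedule. Conflicts inside a cluster are resolved by a local schedule, and conflicts between clusters by random contention. The latter step is a weighted relative of the bound of $\chi_f$ by the local chromatic number \cite{KPS05}.

\begin{Theorem}\label{thm:main}
For every forest $H$ there are $C,d\ge1$ such that, for every $H$-free graph and all demand vectors $\tau$ and $\rho$,
$$T^*(\tau\rho)\le C\;T_d^*(\tau)\;T_1^*(\rho).$$
\end{Theorem}

\begin{proof}
Take $a,b,d$ from Theorem~\ref{thm:clusters}, and put $C=4ab$. The statement is trivial if either vector is zero. Otherwise, by scaling, we may assume $T_d^*(\tau)=T_1^*(\rho)=1$. The parts can be scheduled one after another, so it suffices to prove $T^*((\tau\rho)|_U)\le4b$ for each part $U$.

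Each cluster $Q$ of $U$ lies in a ball of radius $d$. Hence there is a random independent set $I_Q\subseteq Q$ that contains each $v\in Q$ with probability at least $\tau(v)$. Also choose $\xi_Q$ uniformly from $[0,1]$. Make all these choices independently.

Call $v\in Q$ \emph{awake} if $\xi_Q\le\rho(v)/(2b)$. Let $v\in Q$ \emph{transmit} if it is awake, it belongs to $I_Q$, and it has no awake neighbor in $U\setminus Q$. The transmitting vertices form an independent set.

Fix $v\in Q$. From each other cluster of $U$ that meets $\Gamma(v)$, pick a neighbor of $v$ with the largest value of $\rho$. Let $A$ be the set of picked vertices. Every independent subset of $A$ is a $P$-star at $v$, so $\alpha(A)<b$. Since $A\subseteq B_1(v)$, inequality (\ref{eq:dual}) gives $\rho(A)\le b$.

If $v$ has an awake neighbor in $U\setminus Q$, then some vertex of $A$ is awake. This has probability at most $\rho(A)/(2b)\le1/2$, and it is independent of $(\xi_Q,I_Q)$. So $v$ transmits with probability at least $\tau(v)\rho(v)/(4b)$. Assign to each independent set $4b$ times the probability that it is the transmitting set. This is the required schedule.
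\end{proof}

Taking $\tau=\rho=\mathbf 1$ gives (\ref{eq:square}). Taking both vectors equal to the square root of the demand gives a sufficient condition that each link can check without knowing the clusters.

\begin{Corollary}\label{cor:sqrt}
Let $H$ be a forest, let $C,d$ be as in Theorem~\ref{thm:main}, and let $G$ be $H$-free. A demand vector $\tau$ is feasible if it satisfies the \emph{square-root constraints}
$$T^*\bigl(\sqrt{\tau}\,|_{B_d(v)}\bigr)\le C^{-1/2}\quad\text{for all }v\in V.$$
These constraints have factor $\sqrt{C/q}$ on $q$-demands. Hence $\beta_d(H,q)\le\sqrt{C/q}$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $T^*(\tau)\le C\,T_d^*(\sqrt\tau)^2$, which proves sufficiency. A $q$-demand satisfies $\sqrt\tau\le\tau/\sqrt q$, so $T_d^*(\sqrt\tau)\le T^*(\tau)/\sqrt q$. The constraints therefore hold whenever $T^*(\tau)\le\sqrt{q/C}$.
\end{proof}

\section{Ball constraints and multibrooms}
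\label{sec:brooms}

For some trees the square root can be dropped. An \emph{$(\ell,m)$-broom} is a path of length $\ell\ge1$, rooted at one end, with $m\ge0$ leaves attached to the other end. A \emph{multibroom} is obtained from one or more brooms by identifying their roots. Stars, subdivided stars and trees of radius two are all multibrooms.

\begin{Theorem}\label{thm:broom}
Let $H$ be a multibroom on $t$ vertices, and let $G$ be $H$-free. Then $T^*(\tau)\le11t\,T_t^*(\tau)$ for every demand vector $\tau$. Hence the ball constraints $T^*(\tau|_{B_t(v)})\le1/(11t)$, for $v\in V$, are sufficient for feasibility and have factor $11t$.
\end{Theorem}

The following lemma adapts the broom-growing argument of Nguyen, Scott and Seymour \cite[Section~3]{NSS24}. They measure a set by its total weight and use induction on the clique number. We measure it by $\alpha_w$ and finish with the local-ratio method \cite{BE85}, which removes the dependence on the clique number.

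\begin{Lemma}\label{lem:broom}
Let $H$ be a multibroom on $t$ vertices. Let $G$ be a nonempty $H$-free graph with positive vertex weights $w$. Then there are a nonempty independent set $J$ and a set $X\supseteq J$, contained in a ball of radius $t$, such that $\alpha_w(X)\le10t\,w(J)$ and $\alpha(\Gamma(u)\setminus X)<t$ for all $u\in J$.
\end{Lemma}

\begin{proof}
Let $M=\max_v\alpha_w(\Gamma[v])$. If some $u$ has $w(u)\ge M/(2t)$, take $J=\{u\}$ and $X=\Gamma[u]$. So assume that all weights are smaller than $M/(2t)$. Then there are a vertex $v$ and an independent set $J_0\subseteq\Gamma(v)$ with $w(J_0)=M$.

Call $x$ \emph{heavy} if $w(\Gamma(x)\cap J_0)\ge M/(2t)$. An independent set $I$ of heavy vertices satisfies
$$w(I)\,\frac{M}{2t}\le\sum_{u\in J_0}w(u)\,w(\Gamma(u)\cap I)\le M^2.$$
Let $X_0$ consist of $\Gamma[v]$ and the heavy vertices. Then $\alpha_w(X_0)\le(2t+1)M$.

Embed as many of the brooms of $H$ as possible, as an induced tree with root $v$. We require that the children of $v$ lie in $J_0$ and that all deeper vertices lie outside $X_0$. Let $A$ be the set of nonroot vertices used, so that $|A|<t$. Since $G$ is $H$-free, some $(\ell,m)$-broom of $H$ is left out.

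Put $X_1=X_0\cup\Gamma[A]$ and $J_1=J_0\setminus\Gamma[A]$. Then $\alpha_w(X_1)\le3tM$. Each vertex of $A$ either lies in $J_0$ or is not heavy, so it removes less than $M/(2t)$ of the weight of $J_0$. Hence $w(J_1)\ge M/2$.

Starting from $j=1$, we maintain a set $X_j\supseteq X_1$ and an independent set $J_j\subseteq X_j$ with these properties:
\begin{itemize}
\item $w(J_j)\ge M/2$ and $\alpha_w(X_j)\le(3t+2j-2)M$;
\item each vertex of $J_j$ is the end $u_j$ of an induced path $v,u_1,\dots,u_j$ with $u_1\in J_1$, with $u_2,\dots,u_j\notin X_1$, and with $\Gamma[u_i]\subseteq X_j$ for all $i<j$.
\end{itemize}

Let $j<\ell$. If $\alpha_w(\Gamma(J_j)\setminus X_j)\le M$, stop and take $J=J_j$ and $X=X_j\cup\Gamma(J_j)$. Otherwise choose a minimal $J'\subseteq J_j$ with $\alpha_w(\Gamma(J')\setminus X_j)>M$. By minimality and the definition of $M$, this quantity is at most $2M$. Put $X_{j+1}=X_j\cup\Gamma(J')$, and let $J_{j+1}$ be a heaviest independent subset of $\Gamma(J')\setminus X_j$. Both properties are preserved.

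If we reach $j=\ell$, take $J=J_\ell$ and $X=X_\ell$. No $u\in J$ has $m$ independent neighbors outside $X$. Otherwise these neighbors and the path to $u$ would add the missing broom to the embedded tree.

In either case $X\subseteq B_t(v)$ and $\alpha_w(X)\le5tM\le10t\,w(J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:broom}]
By scaling, assume $T_t^*(\tau)\le1$. In view of (\ref{eq:dual}), we must show that $\tau\cdot w\le11t\,\alpha_w(V)$ for all $w\ge0$, where the dot denotes the inner product. We use induction on the size of the support of $w$. The case $w=0$ is trivial.

Delete the vertices of weight zero and apply Lemma~\ref{lem:broom}. Define $w'=0$ on $X$, and
$$w'(x)=\max\{0,\;w(x)-w(\Gamma(x)\cap J)\}\quad\text{for }x\notin X.$$
The set $X$ and the sets $\Gamma(u)\setminus X$ lie in balls of radius $t$ of the original graph. Applying (\ref{eq:dual}) to them gives
\begin{align*}
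\tau\cdot w&\le\tau\cdot w'+\alpha_w(X)+\sum_{u\in J}w(u)\,\alpha(\Gamma(u)\setminus X)\\
&\le\tau\cdot w'+11t\,w(J).
\end{align*}

Let $I$ be an independent set in the support of $w'$ with $w'(I)=\alpha_{w'}(V)$. Then
$$w(I)=w'(I)+\sum_{u\in J}w(u)\,|\Gamma(u)\cap I|.$$
Adding to $I$ the vertices of $J$ that have no neighbor in $I$ shows that $\alpha_w(V)\ge\alpha_{w'}(V)+w(J)$. The induction hypothesis for $w'$ completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

We now bound the performance of all local algorithms from below. The tool is the usual indistinguishability argument of distributed computing (cf.\ \cite{Lin92}).

\begin{Lemma}\label{lem:local}
If some $H$-free graph has an infeasible $q$-demand $\tau$, then $\beta_d(H,q)\ge1/T_d^*(\tau)$.
\end{Lemma}

\begin{proof}
In any distance-$d$ algorithm, some link $v$ rejects $\tau$. It then also rejects the $q$-demand $\tau|_{B_d(v)}$, which can be scheduled in time $T_d^*(\tau)$.
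\end{proof}

\subsection{Excluding a graph with a cycle}

\begin{Proposition}\label{prop:cycle}
If $H$ has a cycle, $d\ge1$ and $q\le1/2$, then $\beta_d(H,q)=1/(2q)$.
\end{Proposition}

\begin{proof}
Admit $\tau$ when all demands are at most $1$ and no two adjacent links both have positive demand. This admits every $q$-demand with $T^*(\tau)<2q$, which gives the upper bound.

By a theorem of Erd\H os \cite{Erd59}, there is a graph with girth greater than $\max\{|V(H)|,2d+1\}$ and with $\alpha(V)<q|V|$. It is $H$-free, and its balls of radius $d$ induce trees. So $q\mathbf 1$ is infeasible, while $T_d^*(q\mathbf 1)\le2q$. Now apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{Excluding a tree of radius three}

\begin{Theorem}\label{thm:lower}
For all integers $d\ge1$ and $k\ge2$ there is an $H_0$-free graph $G$ with $\chi_f(G)\ge k^2/2$ in which every ball of radius $d$ is $(2k-1)$-colorable.
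\end{Theorem}

\begin{proof}
Regular graphs of any degree $k^2$ and arbitrarily large girth exist \cite{ES63}. Take the bipartite double cover of such a graph, and split each vertex on its right side into $k$ vertices of degree $k$. This gives a bipartite graph $G_0$ of girth greater than $4d+3$, with left degrees $k^2$ and right degrees $k$. Let $n$ be its number of edges.

The vertices of $G$ are the pairs $(e,j)$ with $e\in E(G_0)$ and $1\le j\le k$. We call $j$ the \emph{index}, and we call the $k$ vertices with the same $e$ a \emph{row}. Two vertices $(e,j)$ and $(e',j')$ are adjacent exactly when $e\ne e'$ and one of the following holds:
\begin{itemize}
\item $e$ and $e'$ share their right end (\emph{right neighbors});
\item $e$ and $e'$ share their left end, and $j\ne j'$ (\emph{left neighbors}).
\end{itemize}

\emph{The whole graph.} An independent set meets at most one row at each right vertex of $G_0$, so it meets at most $n/k$ rows. If it has two vertices in one row, then it meets no other row with the same left end. So it has two or more vertices in at most $n/k^2$ rows. Its size is therefore at most $n/k+k\cdot n/k^2=2n/k$. Since $G$ has $kn$ vertices, $\chi_f(G)\ge k^2/2$.

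\emph{The balls.} The rows meeting a ball of radius $d$ correspond to the edges of a connected subgraph of $G_0$ of diameter at most $2d+1$. By the girth condition this subgraph is a tree. Root it at a left vertex.

If $e$ joins a left vertex to one of its children, give $(e,j)$ the color $j$. A right vertex has at most $k-1$ children. Give the corresponding rows distinct colors from $\{k+1,\dots,2k-1\}$, using a single color for each whole row. Two vertices in different rows at a common right vertex then have different colors. Two vertices in different rows at a common left vertex have the same color only if they have the same index. So the coloring is proper.

\emph{Exclusion of $H_0$.} Suppose that $G$ has an induced copy of $H_0$. Given three vertices of one row, any vertex adjacent to one of them is adjacent to at least two. Since $H_0$ has no 4-cycle, no vertex of the copy has three nonleaf neighbors in one row. Pairwise nonadjacent right neighbors of a vertex lie in one row. So each vertex of the copy has at most two nonleaf right neighbors.

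The root has five nonleaf children, so three of them, $u_1,u_2,u_3$, are left neighbors of the root. Their edges in $G_0$ share a left end, and they are pairwise nonadjacent. Hence either they lie in one row, or they lie in three different rows and have the same index. The first case has been ruled out.

In the second case, every left neighbor of $u_1$ is adjacent to $u_2$ or $u_3$. The three children of $u_1$ must therefore be right neighbors of $u_1$. None of them is a leaf, which is a contradiction.
\end{proof}

Thus the exponent $2$ in (\ref{eq:square}) is optimal for every forest containing $H_0$, whatever the radius. The same holds for the exponent in Corollary~\ref{cor:sqrt}.

\begin{Corollary}\label{cor:lower}
If $H$ contains an induced copy of $H_0$, then $\beta_d(H,q)\ge1/(4\sqrt q)$ for all $d\ge1$ and $0<q\le1$.
\end{Corollary}

\begin{proof}
Take the graph of Theorem~\ref{thm:lower} with $k=\lfloor\sqrt{2/q}\rfloor+1$. It is $H$-free, and $T^*(q\mathbf 1)\ge qk^2/2>1$. On the other hand, $T_d^*(q\mathbf 1)\le(2k-1)q\le4\sqrt q$. Now apply Lemma~\ref{lem:local}.
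\end{proof}

\section{Concluding remarks}

Excluding a graph with a cycle gives a local algorithm no worst-case advantage over admitting only links that do not conflict at all. Excluding any forest reduces the factor on $q$-demands from order $1/q$ to at most order $1/\sqrt q$, at a radius depending on the forest. This is tight for every forest containing $H_0$. The constant factor known for stars extends to all multibrooms.

Three questions remain. We have not determined exactly which forests allow a constant factor, or whether an order of growth strictly between $1$ and $q^{-1/2}$ can occur. The radius and the constant in Theorem~\ref{thm:main} grow quickly with $H$, and we do not know whether one radius serves for all forests. Finally, our tests compute an optimal schedule inside each ball, and it would be useful to have tests of the same order that are also cheap to evaluate.

\begin{thebibliography}{99}

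\bibitem{BE85} R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Ann. Discrete Math.}, 25, 1985.

\bibitem{BB26} M. Bierbaumer and M. Buci\'c. Polylogarithmic bound for the Gy\'arf\'as--Sumner conjecture. arXiv:2611.06699, 2026.

\bibitem{CSSS20} M. Chudnovsky, A. Scott, P. Seymour and S. Spirkl. Pure pairs. I. Trees and linear anticomplete pairs. \emph{Adv. Math.}, 375, 2020.

\bibitem{Erd59} P. Erd\H os. Graph theory and probability. \emph{Canad. J. Math.}, 11, 1959.

\bibitem{ER60} P. Erd\H os and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.

\bibitem{ES63} P. Erd\H os and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem{Gan09} A. Ganesan. On some sufficient conditions for distributed Quality-of-Service support in wireless networks. arXiv:0906.3782, 2009.

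\bibitem{Gan20} A. Ganesan. Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks. arXiv:1810.04109, 2018.

\bibitem{Gan2hop} A. Ganesan. Performance analysis of a distributed algorithm for admission control in wireless networks under the 2-hop interference model. arXiv:2007.07921, 2020.

\bibitem{GMW07} R. Gupta, J. Musacchio and J. Walrand. Sufficient rate constraints for QoS flows in ad-hoc networks. \emph{Ad Hoc Networks}, 5, 2007.

\bibitem{Gya75} A. Gy\'arf\'as. On Ramsey covering-numbers. In \emph{Infinite and Finite Sets}, North-Holland, 1975.

\bibitem{HR05} B. Hamdaoui and P. Ramanathan. Sufficient conditions for flow admission control in wireless ad-hoc networks. \emph{ACM Mobile Comput. Commun. Rev.}, 9, 2005.

\bibitem{KPS05} J. K\"orner, C. Pilotto and G. Simonyi. Local chromatic number and Sperner capacity. \emph{J. Combin. Theory Ser. B}, 95, 2005.

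\bibitem{Lin92} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21, 1992.

\bibitem{NSS24} T. Nguyen, A. Scott and P. Seymour. Trees and near-linear stable sets. arXiv:2409.09397, 2024.

\bibitem{Sco97} A. Scott. Induced trees in graphs of large chromatic number. \emph{J. Graph Theory}, 24, 1997.

\bibitem{SS20} A. Scott and P. Seymour. A survey of $\chi$-boundedness. \emph{J. Graph Theory}, 95, 2020.

\bibitem{Sum81} D. P. Sumner. Subtrees of a graph and the chromatic number. In \emph{The Theory and Applications of Graphs}, Wiley, 1981.

\end{thebibliography}

\end{document}
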